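\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cT}{\mathcal T}
\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\eps}{\varepsilon}

\title{Finding Adam in noisy trees by sample splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniform attachment tree is overlaid with an independent Erd\H{o}s--R\'enyi graph $\G(n,p)$, and the labels are erased. Devroye, Lugosi and Maitra proved the conjecture of Crane and Xu that, for $p=o(\log n/n)$, the root has confidence sets whose size does not grow with $n$. We give a short elementary proof, valid for all $p\le(\log n)/(20n)$. We set aside a random sample of vertices and use only the edges that meet it to select among the other vertices. With high probability, the largest component on the selected vertices equals a subtree that contains the root and, given its size, is exactly a uniform attachment tree. In this range of $p$, asymptotic guarantees for root finding without noise therefore carry over unchanged.
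\end{abstract}

\section{Introduction}

Network archaeology asks what a single snapshot of a growing network reveals about its history. Its most basic problem is to locate the first vertex, which may stand for the source of a rumor or an infection; see Haigh \cite{Haigh} and Shah and Zaman \cite{SZ}. For uniform attachment trees, Bubeck, Devroye and Lugosi \cite{BDL} showed that the $O(\log(1/\eps)/\eps)$ most central vertices include the root with probability at least $1-\eps$, however large the tree. They also proved a lower bound of the form $\exp(c\sqrt{\log(1/\eps)})$ on the size of any such confidence set, which was later matched by Addario-Berry, Fontaine, Khanfir, Langevin and T\^etu \cite{AFKLT}.

These methods need the observed graph to be a tree. Crane and Xu \cite{CX} introduced a model in which the tree is hidden among the edges of an Erd\H{o}s--R\'enyi graph $\G(n,\lambda/n)$, and conjectured that confidence sets of bounded size still exist when $\lambda=o(\log n)$. Devroye, Lugosi and Maitra \cite{DLM} proved this, with sets of size $O(\log(1/\eps)/\eps)$. They keep the vertices of high degree and apply Jordan centrality in the largest remaining component. Selection by degree distorts the law of this component, and most of their proof is spent controlling its size and shape. Bhamidi and Sakanaveeti \cite{BS} gave another proof for fixed $\lambda$, by deleting edges at random. There the tree cluster of the root is a true uniform attachment tree, but it is seen with other clusters attached by noise edges, whose effect must be estimated.

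We give a proof in which neither difficulty arises. We select a set $S$ of vertices \emph{without looking at any edge inside $S$}. The tree edges inside $S$ are then still uniform attachments, and the noise edges inside $S$ are still independent. Since $S$ has far fewer than $\sqrt n$ vertices, it typically spans no noise edge at all. This reduces the noisy problem to the noiseless one.

Several ingredients are borrowed. The logarithmic degree threshold, which all early vertices pass and which leaves too few vertices to span a noise edge, comes from \cite{DLM}, as does the use of the largest component. Auxiliary randomness that exposes a uniform attachment subtree appears in \cite{BS}, and holding out part of the data is a standard statistical device. Lemmas \ref{lem:law} and \ref{lem:largest} are analogues of known facts on independent percolation of recursive trees; see Baur and Bertoin \cite{BB} and Baur \cite{Baur}. In that setting Bertoin \cite{Bertoin} also treats a polylogarithmic initial segment separately. What is new here is the selection rule and the reduction it gives.

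\subsection{Model definition and main results}

\begin{definition}[Noisy recursive trees]
Let $\pi(2),\dots,\pi(n)$ be independent, with $\pi(v)$ uniform on $[v-1]=\{1,\dots,v-1\}$. The \emph{uniform random recursive tree} (\textsc{urrt}) $\cT_n$ is the tree on $[n]$, rooted at $1$, in which $\pi(v)$ is the parent of $v$. Given a random graph $G$ on $[n]$, independent of $\cT_n$, we observe $H=\cT_n\cup G$ without its labels.
\end{definition}

A rooted forest with integer vertices is \emph{increasing} if every child is larger than its parent. Thus $\cT_n$ is uniform among the increasing trees on $[n]$.

\begin{definition}[Witnesses and selected vertices]\label{def:S}
Put $\eta=(\log n)^{-1/2}$ and $k=\frac45\log n$. Make each vertex a \emph{witness} with probability $\eta$, independently of everything else, and let $W$ be the set of witnesses. The set of \emph{selected} vertices is
\[
S=\{v\notin W:\ v\text{ is adjacent in $H$ to some $w\in W$ with }d_H(w)\ge k\}.
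\]
The \emph{root component} $C$ is the component of $1$ in the induced forest $\cT_n[S]$. It is empty if $1\notin S$.
\end{definition}

Computing $S$ requires neither the labels nor the law of the noise. The first theorem describes $C$.

\begin{theorem}\label{thm:forest}
Let $G$ be any random graph on $[n]$ independent of $\cT_n$.
\begin{itemize}
\item[(i)] Given $|C|=\ell\ge1$, the tree $C$, with its vertices renumbered in increasing order, has the law of $\cT_\ell$.
\item[(ii)] With high probability, $|C|\ge\log^2n$ and $C$ is the unique largest component of $\cT_n[S]$.
\end{itemize}
\end{theorem}

For Erd\H{o}s--R\'enyi noise in the range below, $H[S]=\cT_n[S]$ with high probability, so $C$ can be read off from the data. This gives our main result, which contains \cite[Theorem 1.7]{DLM} together with the size bound of \cite[Remark 1.9]{DLM}.

\begin{theorem}\label{thm:ER}
Fix $\eps\in(0,1)$. Let $G=\G(n,\lambda/n)$ be independent of $\cT_n$, where $\lambda=\lambda_n\le\frac1{20}\log n$ for all large $n$. From the unlabeled graph $H$ one can construct a set $K$ of at most $\lceil(8/\eps)\log(3/\eps)\rceil$ vertices such that
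\[
\liminf_{n\to\infty}\pr(1\in K)\ge1-\eps .
\]
\end{theorem}

The proof is self-contained. Combining the same reduction with the noiseless result of \cite{AFKLT} gives the smaller size anticipated in \cite[Remark 1.5]{DLM}.

\begin{corollary}\label{cor:opt}
There are absolute constants $a,b>0$ such that, under the assumptions of Theorem \ref{thm:ER}, one can take $|K|\le a\exp(b\sqrt{\log(1/\eps)})$.
\end{corollary}

The second noise model of \cite{DLM} needs only a few more lines.

\begin{theorem}\label{thm:matching}
The conclusions of Theorem \ref{thm:ER} and Corollary \ref{cor:opt} also hold, along even $n$, when $G$ is a uniform perfect matching of $[n]$ independent of $\cT_n$.
\end{theorem}

\begin{remark}[Randomization]
Our rule tosses coins, but a deterministic rule does as well. Present the unlabeled graph by giving its vertices uniformly permuted names, and attach the coins to the names. The success probability is an average over the outcomes of the coins, so for each $n$ some fixed outcome achieves at least this average.
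\end{remark}

\paragraph{Notation.} For a graph $F$, we write $|F|$ for its number of vertices, $d_F(v)$ for the degree of $v$, and $F[A]$ for the subgraph induced by $A$. In intersections, a component stands for its vertex set. Logarithms are natural, $n$ is assumed large, and ``with high probability'' means with probability tending to $1$ as $n\to\infty$.

\paragraph{Organization of the paper.} Section \ref{sec:prelim} recalls standard facts on \textsc{urrt}s, with proofs. Theorem \ref{thm:forest} is proved in Section \ref{sec:forest}, Theorem \ref{thm:ER} and its corollary in Section \ref{sec:ER}, and Theorem \ref{thm:matching} in Section \ref{sec:matching}. Section \ref{sec:disc} discusses the scope of the method.

\section{Preliminary results}\label{sec:prelim}

\subsection{Degrees and subtrees in uniform random recursive trees}

The number $c(v)$ of children of $v$ in $\cT_n$ is a sum of independent indicators with means $1/v,\dots,1/(n-1)$. Hence $\E z^{c(v)}=\prod_{i=v}^{n-1}(1+(z-1)/i)$. This product telescopes for $z=2$. For $z=4/5$ we use $1+x\le e^x$ and $\sum_{i=v}^{n-1}1/i\ge\log(n/v)$. We obtain
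\begin{equation}\label{eq:deg}
\E\,2^{c(v)}=\frac nv,\qquad \E\,(4/5)^{c(v)}\le\Big(\frac vn\Big)^{1/5}.
\end{equation}

Let $D_\ell(v)$ be the number of descendants of $v$ in $\cT_\ell$, where $v$ counts as its own descendant. Deleting the edges inside $[v]$ splits $\cT_\ell$ into $v$ trees, and the one containing $v$ has size $D_\ell(v)$. The vector of sizes is uniform over the $\binom{\ell-1}{v-1}$ compositions of $\ell$ into $v$ positive parts. Indeed, sizes $(a_1,\dots,a_v)$ arise from $(\ell-v)!/\prod_i(a_i-1)!$ assignments of the later vertices to the trees, and each assignment has probability $\frac{(v-1)!}{(\ell-1)!}\prod_i(a_i-1)!$. Therefore, for $\ell\ge2$ and integers $0\le s<\ell$,
\begin{equation}\label{eq:sub}
\E D_\ell(v)=\frac\ell v,\qquad
\pr(D_\ell(v)>s)=\binom{\ell-s-1}{v-1}\Big/\binom{\ell-1}{v-1}\le\Big(1-\frac s{\ell-1}\Big)^{v-1}.
\end{equation}
In particular, $D_\ell(2)$ is uniform on $[\ell-1]$.

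\subsection{Root finding without noise}

The \emph{Jordan centrality} $J(v)$ of a vertex in a tree is the size of the largest component left when $v$ is deleted. The next lemma and its proof follow \cite[Theorem 3]{BDL}.

\begin{lemma}\label{lem:jordan}
Let $\eps\in(0,1)$ and $M=\lceil(8/\eps)\log(3/\eps)\rceil$. For all large $\ell$, the $M$ vertices of $\cT_\ell$ with smallest $J$ include the root with probability at least $1-\eps$, however ties are broken.
\end{lemma}

\begin{proof}
Put $s=\lfloor\eps\ell/4\rfloor$ and $\delta=s/(\ell-1)$. We have $J(1)\le\max\{D_\ell(2),\ell-D_\ell(2)\}$, and $J(v)\ge\ell-D_\ell(v)$ for $v\ge2$. So the root is included if $s<D_\ell(2)<\ell-s$ and $D_\ell(v)\le s$ for all $v>M$. By \eqref{eq:sub}, this fails with probability at most
\[
2\delta+\sum_{v>M}(1-\delta)^{v-1}\le2\delta+e^{-\delta M}/\delta .
\]
Since $\delta\to\eps/4$, the right side has a limit of at most $\eps/2+4\eps/9<\eps$.
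\end{proof}

\section{The root component of the selected forest}\label{sec:forest}

In this section we prove Theorem \ref{thm:forest}. We first show that $\cT_n[S]$ grows by uniform attachment. We then show that $C$ takes an early lead over the other components and keeps it.

\subsection{Selection preserves uniform attachment}

Let $R=\{v\in S: v=1\text{ or }\pi(v)\notin S\}$ be the set of roots of $\cT_n[S]$.

\begin{lemma}\label{lem:law}
Given $(S,R)$, the parents $\pi(v)$, $v\in S\setminus R$, are independent, and $\pi(v)$ is uniform on $S\cap[v-1]$.
\end{lemma}

\begin{proof}
Condition on $W$ and $G$, which are independent of the parents. Next condition on the set of tree edges that meet $W$. This fixes $\pi(v)$ if $v\in W$ or $\pi(v)\in W$, and for every other $v\ge2$ it says only that $\pi(v)\notin W$. The neighborhoods in $H$ of all witnesses are now known, and hence so is $S$. Finally condition on $R$, which tells us for each $v\in S\setminus\{1\}$ whether $\pi(v)\in S$.

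Altogether we have imposed a separate restriction on each parent. The parents therefore remain independent, each uniform on its allowed values. Since $S\cap W=\emptyset$, the allowed set for $v\in S\setminus R$ is exactly $S\cap[v-1]$. The resulting law of these parents depends only on $(S,R)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:forest}(i)]
By Lemma \ref{lem:law}, given $(S,R)$, the forest $\cT_n[S]$ is uniform among the increasing forests on $S$ with root set $R$. Condition also on the vertex set $A\ni1$ of $C$. The possible forests then consist of an arbitrary increasing tree on $A$ together with an arbitrary increasing forest on $S\setminus A$ with root set $R\setminus\{1\}$. So $C$ is uniform among the increasing trees on $A$, and after renumbering it has the law of $\cT_{|A|}$.
\end{proof}

\subsection{Lower bound for the root component}

Set $j=\lceil\log^2n\rceil$ and $m=5j$.

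\begin{lemma}\label{lem:lead}
With high probability, $|C\cap[m]|\ge4j$.
\end{lemma}

\begin{proof}
Let $N=\lfloor n^{1/100}\rfloor$. By \eqref{eq:deg} and Markov's inequality, the probability that some vertex of $[N]$ has fewer than $k$ children is at most
\[
N\,(5/4)^k\,(N/n)^{1/5}\le n^{0.012+0.8\log(5/4)-0.2}\le n^{-0.009}.
\]
A given $v\le m$ has no child in $W\cap[N]$ with probability $\prod_{i=v}^{N-1}(1-\eta/i)\le(m/N)^\eta$. The probability that this happens for some $v\le m$ is at most
\[
m^2N^{-\eta}=O\big(e^{-\sqrt{\log n}/100}\log^4n\big)=o(1).
\]
So with high probability every $v\le m$ has a child that is a witness of degree at least $k$, and then $[m]\setminus W\subseteq S$.

By \eqref{eq:sub}, the expected number of vertices of $[m]$ that descend from a witness is at most
\[
\eta\sum_{u\le m}\E D_m(u)\le\eta m(1+\log m)=o(j).
\]
With high probability there are at most $j$ of them. For each of the other vertices of $[m]$, the path to $1$ lies in $[m]\setminus W\subseteq S$, so the vertex belongs to $C$.
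\end{proof}

\subsection{The root component is the largest}

\begin{lemma}\label{lem:largest}
The probability that $|C\cap[m]|\ge4j$ and some other component of $\cT_n[S]$ has at least $|C|$ vertices is at most $n(2/3)^j$.
\end{lemma}

\begin{proof}
Condition on $S$, $R$ and $\cT_n[S\cap[m]]$. These determine $C\cap[m]$, and we assume that it has at least $4j$ vertices. Reveal the remaining parents of vertices in $S\setminus R$, in increasing order of the child. Fix $r\in R\setminus\{1\}$ and let $B$ be its component. For $t\ge t_0=\max\{m,r\}$, put
\[
X_t=|B\cap[t]|,\qquad Y_t=|(B\cup C)\cap[t]|,\qquad Z_t=\prod_{i=0}^{j-1}\frac{X_t+i}{Y_t+i}.
\]
Then $Z_t$ is a martingale, the classical one for P\'olya's urn. Indeed, it changes only when vertex $t+1$ joins $B\cup C$. Given this event and the past, the vertex joins $B$ with probability $X_t/Y_t$, by Lemma \ref{lem:law}. The denominator of $Z_t$ is then multiplied by $1+j/Y_t$, and the numerator is multiplied on average by $1+(X_t/Y_t)(j/X_t)$, which is the same number.

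At time $t_0$ we have $Y_{t_0}-X_{t_0}\ge4j$. Also $X_{t_0}\le m-4j=j$ if $r\le m$, and $X_{t_0}=1$ if $r>m$. So each factor of $Z_{t_0}$ is at most $2j/(2j+4j)=1/3$. If $|B|\ge|C|$, then each factor of $Z_n$ is at least $1/2$. By Markov's inequality, this has conditional probability at most $2^j3^{-j}$. A union bound over $r$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:forest}(ii)]
Combine Lemmas \ref{lem:lead} and \ref{lem:largest}, noting that $n(2/3)^j\to0$.
\end{proof}

\section{Root finding under Erd\H{o}s--R\'enyi noise}\label{sec:ER}

\subsection{Filtering}

\begin{lemma}\label{lem:filter}
Under the assumptions of Theorem \ref{thm:ER}, $H[S]=\cT_n[S]$ with high probability.
\end{lemma}

\begin{proof}
We have $d_H(w)\le1+c(w)+d_G(w)$ and $\E\,2^{d_G(w)}\le e^\lambda\le n^{0.05}$. By independence and \eqref{eq:deg}, $\E\,2^{d_H(w)}\le2n^{1.05}/w$. Since $x2^{-x}$ decreases for $x\ge2$,
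\begin{equation}\label{eq:size}
\E|S|\le\sum_{w=1}^n\E\big[d_H(w)\mathbf 1_{\{d_H(w)\ge k\}}\big]
\le k2^{-k}\sum_{w=1}^n\E\,2^{d_H(w)}
=O\big(n^{1.05-0.8\log2}\log^2n\big).
\end{equation}
The exponent is less than $0.496$, so $|S|\le n^{0.499}$ with high probability.

Now condition on $\cT_n$, $W$ and the edges of $G$ that meet $W$. This determines $S$. As $S\cap W=\emptyset$, each pair in $S$ is still an edge of $G$ with probability $\lambda/n$. When $|S|\le n^{0.499}$, the conditional probability that $G[S]$ has an edge is at most $n^{0.998}\lambda/n=o(1)$.
\end{proof}

\subsection{Reduction to the noiseless problem}

\begin{proof}[Proof of Theorem \ref{thm:ER}]
Let $\mathcal A$ be any rule that picks a set of vertices from an unlabeled tree. Let $\widehat C$ be a largest component of $H[S]$. Output $K=\mathcal A(\widehat C)$ if $\widehat C$ is a nonempty tree, and $K=\emptyset$ otherwise.

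By Lemma \ref{lem:filter} and Theorem \ref{thm:forest}(ii), with high probability $\widehat C=C$ and $|C|\ge\log^2n$. Hence, by Theorem \ref{thm:forest}(i),
\begin{equation}\label{eq:transfer}
\pr(1\notin K)\le o(1)+\pr\big(|C|\ge\log^2n,\ 1\notin\mathcal A(C)\big)
\le o(1)+\sup_{\ell\ge\log^2n}\pr\big(1\notin\mathcal A(\cT_\ell)\big).
\end{equation}
Take for $\mathcal A$ the rule of Lemma \ref{lem:jordan}, with ties broken at random. The supremum is then at most $\eps$ for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
By \cite[Theorem 1.1]{AFKLT}, there are absolute constants $a,b>0$ such that, for every $\eps\in(0,1)$, a rule $\mathcal A$ (ranking by rumor centrality) returns at most $a\exp(b\sqrt{\log(1/\eps)})$ vertices and satisfies $\pr(1\notin\mathcal A(\cT_\ell))\le\eps$ for all $\ell$. Use this rule in \eqref{eq:transfer}.
\end{proof}

\section{Root finding under random matching noise}\label{sec:matching}

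\begin{proof}[Proof of Theorem \ref{thm:matching}]
Only Lemma \ref{lem:filter} used the law of $G$, so it suffices to show that $G[S]$ has no edge with high probability. Let $U$ be the set of vertices that have a tree neighbor $w$ with $d_{\cT_n}(w)\ge k-1$. The computation \eqref{eq:size}, with $\cT_n$ and $k-1$ in place of $H$ and $k$, gives $|U|\le n^{0.499}$ with high probability.

If two vertices of $S$ are matched to each other, then neither is matched to a witness. Both were therefore selected through tree edges, and both lie in $U$. But $U$ is independent of $G$, so given $U$, it contains a matched pair with probability at most $|U|^2/(n-1)$. This is $o(1)$ when $|U|\le n^{0.499}$.
\end{proof}

\section{Discussion}\label{sec:disc}

The bound \eqref{eq:transfer} holds for any noise $G$, independent of the tree, such that $G[S]$ has no edge with high probability. Conversely, an observer of the noiseless tree can add Erd\H{o}s--R\'enyi or matching noise to it. So in the settings of Theorems \ref{thm:ER} and \ref{thm:matching}, the least size of a confidence set of asymptotic level $1-\eps$ is exactly the same as without noise.

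The exact law in Lemma \ref{lem:law} is what makes the proof short. It removes the need for the matching upper and lower bounds on the root component, the branching-process domination, the higher moment estimates, the conditional concentration and the successive couplings used in \cite{DLM}. Our estimator differs from theirs, however, and we make no claim about their estimator or about their intermediate result \cite[Theorem 1.4]{DLM}, in which only the high-degree forest is observed. We have not optimized the constant $1/20$, and we do not determine the largest $\lambda_n$ for which confidence sets of bounded size exist.

\begin{thebibliography}{99}

\bibitem{AFKLT}
L.~Addario-Berry, C.~Fontaine, R.~Khanfir, L.-R.~Langevin and S.~T\^etu.
Optimal root recovery for uniform attachment trees and $d$-regular growing trees.
arXiv:2411.18614, 2024.

\bibitem{Baur}
E.~Baur.
Percolation on random recursive trees.
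arXiv:1407.2508, 2014.

\bibitem{BB}
E.~Baur and J.~Bertoin.
Cutting edges at random in large recursive trees.
arXiv:1406.2238, 2014.

\bibitem{Bertoin}
J.~Bertoin.
On the non-Gaussian fluctuations of the giant cluster for percolation on random recursive trees.
arXiv:1305.4762, 2013.

\bibitem{BS}
S.~Bhamidi and A.~Sakanaveeti.
Subcritical percolation and network archaeology on random recursive tree substrate networks.
arXiv:2607.21428, 2026.

\bibitem{BDL}
S.~Bubeck, L.~Devroye and G.~Lugosi.
Finding Adam in random growing trees.
\emph{Random Structures \& Algorithms}, 50(2):158--172, 2017.

\bibitem{CX}
H.~Crane and M.~Xu.
Root and community inference on the latent growth process of a network.
\emph{Journal of the Royal Statistical Society, Series B}, 2024. doi:10.1093/jrsssb/qkad102.

\bibitem{DLM}
L.~Devroye, G.~Lugosi and N.~Maitra.
Finding Adam in noisy trees.
arXiv:2607.18201, 2026.

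\bibitem{Haigh}
J.~Haigh.
The recovery of the root of a tree.
\emph{Journal of Applied Probability}, 7:79--88, 1970.

\bibitem{SZ}
D.~Shah and T.~Zaman.
Rumors in a network: who's the culprit?
\emph{IEEE Transactions on Information Theory}, 57(8):5163--5181, 2011.

\end{thebibliography}

\end{document}
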